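# Continuous-Time Online Learning in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-time learner sees its data stream at only $S$ query times within a horizon $T$, and an adaptive stream may react to those queries. Existing guarantees compare the learner with a hypothesis chosen before the queries are drawn. We ask which classes remain learnable when the comparator is the best hypothesis on the stream that actually occurred. Neither the Littlestone dimension nor uniform convergence gives the answer. In particular, we construct a multiclass class of Littlestone dimension two whose regret in the existing sense is $\tilde O(T/\sqrt S)$, but whose *hindsight regret* is at least $T/2$ for every budget. We introduce the *comb dimension* $\mathsf{Cdim}(\mathcal H)$ and prove that a class is learnable in hindsight exactly when this dimension is finite. For $S\ge \mathsf{Cdim}(\mathcal H)$, the minimax hindsight regret lies between $\Omega(T\cdot\mathsf{Cdim}(\mathcal H)/S)$ and $\tilde O(T\sqrt{\mathsf{Cdim}(\mathcal H)/S})$, and both rates occur. A scale-sensitive version extends the characterization to bounded convex losses.

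## 1 Introduction

Fraud detectors, content filters and inspection systems act on a continual flow of cases but are retrained on a few audited ones. The parties generating the cases can often tell when an audit took place, and they change their behavior afterwards. When such a system is evaluated, the natural benchmark is the best fixed model for the cases that really arrived.

Devulapalli, Wu, Grama and Szpankowski [9] developed an agnostic theory for this type of interaction, building on the update-and-deploy protocol of [8]. They showed that every class that is online learnable in discrete time can be learned from oblivious continuous-time streams. For binary classes they obtained the rate $\tilde\Theta(T\sqrt{\mathsf{Ldim}(\mathcal H)/S})$ on both oblivious and adaptive streams. An adaptive stream depends on the learner's random query times, however, so there are two ways to define its best hypothesis.

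**Pseudo-Regret.** The definition in [9] averages the loss of each hypothesis over all runs and then takes the best average. Its comparator does not depend on the query times. Suitably weighted queries therefore estimate the comparator's loss without bias.

**Hindsight Regret.** Alternatively, one can take the best hypothesis separately in each run. This comparator does depend on the query times. Since those times have measure zero, it can be correct on almost all of the stream and wrong on every example that the learner has seen.

We study the resulting question: *which classes can be learned from adaptive streams with vanishing hindsight regret?*

### 1.1 Main Contributions

We answer this question for multiclass classification and then extend the answer to other losses.

1. We characterize learnability by a new parameter, the comb dimension. It is defined through trees that branch on whether an example is queried, and in which only the *unqueried* examples must be realizable. The number of queries needed for regret below $T/8$ is $\Theta(\mathsf{Cdim}(\mathcal H))$. Every class has hindsight regret either $O(T\sqrt{\log S/S})$ or at least $T/2$ for all $S$ (Theorems 1 and 2).

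2. We show that learnability in hindsight lies strictly between online learnability and adversarial uniform convergence. All classes of Littlestone dimension one are learnable, but some class of dimension two is not (Theorem 3). Hence no black-box reduction to discrete-time learning exists for hindsight regret. For binary classes the rate of [9] survives.

3. We show that the lower and upper bounds are each attained, up to logarithmic factors, by classes of Littlestone dimension at most two (Theorem 4). The gap between them cannot be closed by replacing the comb dimension with another single parameter.

4. We give a corresponding characterization for bounded convex losses (Theorem 5).

### 1.2 Related Work

The Littlestone dimension characterizes discrete-time online classification [14, 3, 7]. Hanneke et al. [10] proved this for agnostic learning with arbitrary label sets, using experts that update on a few selected examples. Our experts extend theirs. With full feedback, adaptive adversaries cause no additional regret; see [2, Appendix A].

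With partial feedback, guarantees on the realized sequence are known for finite classes [6]. For infinite classes, the available tool is an adversarial uniform law of large numbers [16, 1]. Such a law holds exactly when the sequential graph dimension is finite [10]. Mohan and Tewari [15] study a related discrete model in which the adversary supplies distributions, and their multiclass regret bound depends on the number of labels. Our upper bound needs neither a finite label set nor uniform convergence over $\mathcal H$, although it borrows the ghost-sample idea from [16, 1].

Trees whose combs are consistent appear in model theory in Mutchnik's comb tree property (see [11]), from which we take the name. We use no results from that theory. Labels that identify their hypothesis are a standard device in multiclass examples [7], and one-time pads were used for learning lower bounds in [12, 13].

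## 2 Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be countable, let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two functions. A function $h$ is *correct* on $z=(x,y)$ if $h(x)=y$. For $V\subseteq \mathcal H$, let $V_z$ be the set of members of $V$ that are correct on $z$.

A predictor $f$ assigns to each $x$ a distribution $f(\cdot\mid x)$ on labels, and its loss on $(x,y)$ is $1-f(y\mid x)$. For binary labels this is the absolute loss used in [9]. Both players in the following protocol may randomize, and all strategies are measurable.

---

**Protocol 1** Learning from an Adaptive Stream [9]

1. At time $t_0=0$, the learner deploys $\hat h_0$ and privately chooses $t_1>0$.
2. For $s=1,2,\dots$:
   - Knowing $(t_i,\hat h_i)_{i<s}$, Nature chooses a measurable path $(Z^{(s)}_t)_t$ in $\mathcal Z$.
   - On $(t_{s-1},t_s]$, the stream is $Z_t=Z_t^{(s)}$ and $\hat h_{s-1}$ predicts.
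   - The learner sees $Z_{t_s}$, deploys $\hat h_s$, and privately chooses $t_{s+1}>t_s$.
3. At most $S$ queries are made. The last predictor and path remain in force until time $T$.

---

Let $L(\mathcal A)$ and $L(h)$ be the losses of the learner and of $h$, integrated over the realized stream on $[0,T]$. Writing $\Phi$ for Nature's strategy, the minimax pseudo-regret and hindsight regret are

$$\mathsf{regret}^a_T(\mathcal H,S)=\inf_{\mathcal A}\sup_\Phi\Big\{\mathbb E L(\mathcal A)-\inf_{h\in\mathcal H}\mathbb E L(h)\Big\},$$

$$\mathsf{regret}^\star_T(\mathcal H,S)=\inf_{\mathcal A}\sup_\Phi\ \mathbb E\Big[L(\mathcal A)-\inf_{h\in\mathcal H}L(h)\Big].$$

Extrema over $\mathcal H$ are measurable, since they can be taken over a countable subset that is dense for pointwise convergence. We call $\mathcal H$ *learnable in hindsight* if $\limsup_{S\to\infty}\mathsf{regret}^\star_T(\mathcal H,S)\le0$.

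**Classical Dimensions.** The Littlestone dimension $\mathsf{Ldim}(\mathcal H)$ is the largest depth of a shattered Littlestone tree. It equals the optimal deterministic mistake bound on realizable sequences, which the Standard Optimal Algorithm (SOA) attains [14, 7]. The sequential graph dimension $\mathsf{Gdim}(\mathcal H)$ is the Littlestone dimension of the loss class $\{(x,y)\mapsto\mathbf 1\{h(x)\ne y\}:h\in\mathcal H\}$. We have $\mathsf{Ldim}\le\mathsf{Gdim}$, with equality for binary classes.

**Comb Dimension.** A tree of depth $n$ assigns an example $z_v=(x_v,y_v)$ to each node $v\in\{0,1\}^{<n}$. Moving from $v$ to $v1$ *reveals* $z_v$, and moving to $v0$ *hides* it. Write $\preceq$ for the prefix order.

The *record* $\sigma_v$ is a word with one letter for each proper prefix $u$ of $v$, in order of length. That letter is $z_u$ if $u1\preceq v$ and a blank $\bot$ if $u0\preceq v$. The *view* at $v$ is $\omega_v=(\sigma_v,x_v)$. Note that the view determines $v$.

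**Definition 1.** A tree of depth $n$ is a *comb tree* for $V\subseteq\mathcal H$ if, for every $b\in\{0,1\}^n$, some $h\in V$ is correct on all $z_v$ with $v0\preceq b$. A finitely supported distribution on such trees is *balanced* if

$$\Pr[y_v=y\mid\omega_v]\le\tfrac12\qquad\text{for every node } v \text{ and label } y.$$

The *comb dimension* $\mathsf{Cdim}(\mathcal H)$ is the supremum of the depths of balanced distributions on comb trees for $\mathcal H$.

Truncation preserves both properties. Moreover, $\mathsf{Ldim}\le\mathsf{Cdim}$. To see this, draw a uniform branch of a shattered Littlestone tree and place its $j$th example at every node of length $j-1$. Given all earlier examples, the next feature is determined and its label is uniform on two values.

## 3 Main Results

The algorithm runs the exponential weights algorithm (EWA) at Poisson query times over a finite set $\mathcal E$ of experts. An *expert* maps each sequence of at most $S$ queried examples to a function $\mathcal X\to\mathcal Y$.

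---

**Algorithm 1** EWA with Poisson Queries

1. Set $\lambda=S/(2T)$ and $M=\ln|\mathcal E|$.
2. Query at the first $S$ arrivals of a rate-$\lambda$ Poisson process, stopping at time $T$.
3. At time $0$ and after each query, deploy the mixture of the experts with weights proportional to $\exp(-\sqrt{8M/S}\cdot\hat L(e))$, where $\hat L(e)$ counts the mistakes of $e$ on the queries so far.

---

The difficulty is to choose experts that match the hindsight comparator *between* queries, where they have no data. We begin with a combinatorial condition that suffices.

A *marked sequence* consists of at most $2S$ examples $z_1,z_2,\dots$, each marked revealed or hidden, with at most $S$ revealed. At each position, an expert predicts from the earlier revealed examples. A *miss* of $(h,e)$ is a hidden position at which $h$ is correct and $e$ is wrong. An *alarm* decides whether to flag position $j$ as a function of $z_1,\dots,z_j$.

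**Definition 2.** Finite sets $\mathcal E$ of experts and $\mathcal W$ of alarms form a *cover with slack $m$* if the following holds. For every marked sequence and every $h\in\mathcal H$, there are $e\in\mathcal E$ and $W\in\mathcal W$ such that $W$ flags only hidden positions and flags all but at most $m$ misses of $(h,e)$.

An alarm must commit before the current mark is drawn, so it is unlikely to flag many positions that all turn out to be hidden. This limits the number of misses simultaneously for all $h$.

**Lemma 1.** *Given a cover $(\mathcal E,\mathcal W)$ with slack $m$, Algorithm 1 has hindsight regret at most*

$$5T\sqrt{\frac MS}+\frac{4T}{S}\big(M+\ln|\mathcal W|+m+3\big).$$

*Proof.* Fix Nature's random seed. We may assume $M\le S$, since the regret never exceeds $T$. Let $\tau$ be the smaller of $T$ and the $S$th arrival time, and let $L_\tau$ denote loss on $[0,\tau]$. By Chebyshev's inequality,

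$$\mathbb E[T-\tau]\le T\Pr[\mathrm{Poisson}(S/2)\ge S]\le 2T/S.\tag{1}$$

*Step 1: competing with the experts.* The stream and all predictions are predictable with respect to the query clock. For any predictable $\varphi_t\in[0,1]$ and any $\eta>0$, the standard Poisson martingales [4] give

$$\mathbb E\sum_{t_s\le\tau}\varphi_{t_s}=\lambda\,\mathbb E\int_0^\tau \varphi_t\,dt,\qquad \mathbb E\exp\Big(\eta\sum_{t_s\le\tau}\varphi_{t_s}-\lambda\int_0^\tau(e^{\eta \varphi_t}-1)\,dt\Big)\le1.\tag{2}$$

For $\eta\le1$ we have $e^{\eta\varphi}-1\le\eta\varphi+\eta^2$. Applying the second bound to each expert's loss and using Jensen's inequality yields

$$\mathbb E\max_e\big(\hat L(e)-\lambda L_\tau(e)\big)\le\inf_{0<\eta\le1}\Big(\frac M\eta+\frac{\eta S}2\Big)\le\frac32\sqrt{SM}.$$

On at most $S$ queried examples, EWA guarantees $\hat L(\mathcal A)\le\min_e\hat L(e)+\sqrt{SM/2}$ [5, Theorem 2.2]. Together with the identity in (2), this gives

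$$\mathbb E\big[L_\tau(\mathcal A)-\min_eL_\tau(e)\big]\le5T\sqrt{M/S}.\tag{3}$$

*Step 2: a ghost clock.* Let $\mu(h,e)$ be the measure of the set of times $t\le\tau$ at which $h$ is correct and $e$ is wrong. Since $L_\tau(e)\le L(h)+\mu(h,e)$,

$$\min_eL_\tau(e)-\inf_hL(h)\le\sup_h\min_e\mu(h,e).\tag{4}$$

Introduce an independent rate-$\lambda$ Poisson clock that neither player sees, and let $\nu(h,e)$ count its ticks in that set. Conditionally on the query clock, $\nu(h,e)$ is Poisson, so $2^{-\nu(h,e)}$ has mean $e^{-\lambda\mu(h,e)/2}$. For each $h$, Jensen's inequality gives

$$2^{-\mathbb E[\min_e\nu(h,e)\,\mid\,\text{queries}]}\le\sum_e e^{-\lambda\mu(h,e)/2}\le \exp\Big(M-\frac\lambda2\min_e\mu(h,e)\Big).$$

Taking logarithms, then the supremum over $h$, and then expectations, we obtain

$$\lambda\,\mathbb E\sup_h\min_e\mu(h,e)\le2M+2\ln2\cdot\mathbb E\sup_h\min_e\nu(h,e).\tag{5}$$

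*Step 3: counting misses.* Merge the two clocks into ticks $u_1<u_2<\cdots$. Mark the ticks of the query clock revealed and the ghost ticks hidden. The marks are independent fair coins, independent of the times. Both $Z_{u_j}$ and the event $\{u_j\le\tau\}$ are determined by the times and the *earlier* marks.

The ticks in $[0,\tau]$, truncated after the first $2S$, form a marked sequence. Because $(a-S)_+\le a^2/(4S)$, the expected number of discarded ticks is at most $\mathbb E(\mathrm{Poisson}(S)-2S)_+\le1/4$.

For $W\in\mathcal W$, let $F_W$ be the number of flagged positions if all of them are hidden, and $0$ otherwise. Each flagged position is hidden with conditional probability $1/2$, so $\Pr[F_W\ge k]\le2^{-k}$. A union bound gives $\mathbb E\max_WF_W\le\log_2|\mathcal W|+2$. By Definition 2,

$$\mathbb E\sup_h\min_e\nu(h,e)\le m+\log_2|\mathcal W|+\tfrac94.$$

Substituting into (5) and combining with (1), (3) and (4) proves the lemma. $\square$

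We build a cover from a *rule*, meaning a map $A$ from views to labels. A tree *defeats* $A$ if $A(\omega_v)\ne y_v$ at every node. The *rank* of $A$ is the supremum of the depths of the comb trees for $\mathcal H$ that defeat it.

**Lemma 2.** *If $\mathsf{Cdim}(\mathcal H)\le n<\infty$, then some rule has rank at most $n$.*

*Proof.* First take a finite nonempty set $\mathcal F$ of comb trees of depth $n+1$. Form a matrix with one row for each tree in $\mathcal F$, and one column for each pair $(\omega,y)$ of a view and a label occurring in $\mathcal F$. Its entries are

$$\sum_v\mathbf 1\{\omega_v=\omega\}\big(\mathbf 1\{y_v=y\}-\tfrac12\big).$$

No distribution on $\mathcal F$ is balanced, so every distribution on the rows gives some column a positive mean. By the minimax theorem, there is a distribution $q$ on the columns such that every tree in $\mathcal F$ satisfies

$$\sum_v\Big(q(\omega_v,y_v)-\tfrac12\sum_yq(\omega_v,y)\Big)>0.$$

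Each tree thus has a node at which $y_v$ carries more than half of the weight $q(\omega_v,\cdot)$. The rule $A(\omega)=\arg\max_yq(\omega,y)$ is correct at that node.

To pass to all trees, let rules take values in the one-point compactification $\mathcal Y\cup\{*\}$. The space of rules is then compact in the product topology. The rules that are correct at some node of a given tree form a closed set, and we have shown that these sets have the finite intersection property. Take a rule in their intersection and replace $*$ by any label. $\square$

A rule of finite rank may be correct at only one of exponentially many nodes. The next lemma shows that this is enough.

**Lemma 3.** *If a rule $A$ has rank at most $n$, where $1\le n\le S$, then there is a cover with slack $n$ such that $|\mathcal E|\le(2eS/n)^n$ and $|\mathcal W|\le(eS/n)^{2n}$.*

*Proof.* For a word $\sigma$ and a nonempty $V\subseteq\mathcal H$, let $r(\sigma,V)\ge0$ be the supremum of the depths of the comb trees for $V$ that defeat the rule $(\sigma',x)\mapsto A(\sigma\sigma',x)$. Put $r(\sigma,\varnothing)=-1$. If $V\ne\varnothing$, $r(\sigma,V)<\infty$, and $z=(x,y)$ satisfies $A(\sigma,x)\neq y$, then

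$$r(\sigma z,V)<r(\sigma,V)\qquad\text{or}\qquad r(\sigma\bot,V_z)<r(\sigma,V).\tag{6}$$

Indeed, otherwise there are defeating trees of depth $r(\sigma,V)$ for both $(\sigma z,V)$ and $(\sigma\bot,V_z)$. Attaching them as the $1$-subtree and the $0$-subtree of a root $z$ gives a deeper defeating comb tree for $(\sigma,V)$, a contradiction.

*Experts.* An expert is a string in $\{\text{skip},\text{keep},\text{blank}\}^S$ with at most $n$ entries other than skip. It maintains a word $\sigma$, initially empty, and predicts with $A(\sigma,\cdot)$. After query $s$ it follows its $s$th entry: it does nothing, appends the queried example, or appends $\bot$. There are at most $\sum_{i\le n}\binom Si2^i\le(2eS/n)^n$ experts.

*Alarms.* There is one alarm for each $J\subseteq[2S]$ with $|J|\le2n$, hence at most $(eS/n)^{2n}$ in total. The alarm maintains a word $\sigma$, a set $V$, and a mode that is either *normal* or *waiting*. It starts in normal mode with $\sigma$ empty and $V=\mathcal H$.

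Position $j$ is *urgent* if the mode is waiting, or if the mode is normal and

$$A(\sigma,x_j)\ne y_j\quad\text{and}\quad r(\sigma z_j,V)<r(\sigma,V).$$

The alarm flags the urgent positions outside $J$. Its state changes only at positions $j\in J$, as follows.

- **Keep** (normal mode, $j$ urgent): append $z_j$ to $\sigma$.
- **Restrict** (normal mode, $j$ not urgent): replace $V$ by $V_{z_j}$ and enter waiting mode.
- **Blank** (waiting mode): append $\bot$ to $\sigma$ and return to normal mode.

Waiting mode is needed because an expert can change its word only at a query.

*Covering.* Given a marked sequence and $h$, construct $J$ from left to right while running the alarm. Put $j$ in $J$ in exactly two cases:

- $j$ is urgent and revealed;
- $j$ is not urgent, is hidden, and satisfies $h(x_j)=y_j\ne A(\sigma,x_j)$.

The first case causes a Keep or Blank step. The second causes a Restrict step, so $h$ always remains in $V$.

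Consider the potential that equals $r(\sigma,V)$ in normal mode and $r(\sigma\bot,V)$ in waiting mode. It starts at most $n$ and stays nonnegative. A Keep step lowers it by the definition of urgency, a Restrict step lowers it by (6), and a Blank step leaves it unchanged. There are therefore at most $n$ Keep and Restrict steps in total. Each Blank step follows its own Restrict step, so $|J|\le2n$.

The word $\sigma$ changes at most $n$ times, and only at revealed positions. Hence some expert $e$ holds the same word throughout. Every flagged position is hidden, because urgent revealed positions belong to $J$. Finally, an urgent miss of $(h,e)$ lies outside $J$ and is flagged. Any other miss is one of the at most $n$ Restrict steps. $\square$

**Theorem 1.** *Let $1\le n\le S$. If some rule has rank at most $n$, and in particular if $\mathsf{Cdim}(\mathcal H)\le n$, then*

$$\mathsf{regret}^\star_T(\mathcal H,S)\le33\,T\sqrt{\frac nS\ln\frac{2eS}n}.$$

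*Proof.* Put $\kappa=(n/S)\ln(2eS/n)$. Lemmas 1–3 bound the regret by $T(5\sqrt\kappa+28\kappa)$. This is at most $33T\sqrt\kappa$ when $\kappa\le1$, and the claim is trivial otherwise. $\square$

### 3.1 Lower Bounds

We divide $(0,T]$ into $N$ slots $((j-1)\Delta,j\Delta]$ of length $\Delta=T/N$. Nature can make the contents of each slot depend on which earlier slots were queried. To do so, after each query it commits to the path that would result if no later slot were queried. The predictor at the start of a slot, and whether that slot will be queried, are both determined before the slot begins.

**Theorem 2.** *For every integer $n$ with $1\le n\le\mathsf{Cdim}(\mathcal H)$ and every $S\ge1$,*

$$\mathsf{regret}^\star_T(\mathcal H,S)\ge T\cdot\max\left\{\frac12-\frac{3S}{2n},\ \min\Big\{\frac18,\frac n{96S}\Big\}\right\}.$$

*Proof.* Draw a tree from a balanced distribution of depth $n$. For each tree in its support and each branch, fix a witness $h$ as in Definition 1. Take $N\ge n$ slots and toss an independent coin of bias $\rho=n/N$ for each. The first $n$ slots with heads, or all of them if there are fewer, are *active*.

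Nature walks down the tree, taking one step per active slot. At node $v$ it shows $z_v$ throughout the slot. It then moves to $v1$ if the slot was queried and to $v0$ otherwise. We compare the learner with the witness of a branch extending the final node. This witness is correct in every unqueried active slot.

*Inactive slots.* Fix a feature $x_0$, and let $\mathcal Y_0$ be the finite set of values taken at $x_0$ by all the witnesses. In an inactive slot the feature is $x_0$, and the label cycles evenly through $\mathcal Y_0$. The period divides $\Delta$ and is at most $\delta T/S$.

Every witness is correct on a $1/|\mathcal Y_0|$ fraction of each period. The learner does no better in any period without a query. The inactive slots therefore contribute at least $-\delta T$ to the regret.

*Active slots.* Fix the learner's seed and the coins. For a node $v$, the record $\sigma_v$ suffices to simulate the learner until it either departs from the query pattern $v$ or reaches the slot of $v$. So the event that the walk reaches $v$ and leaves its slot unqueried is a function of $\sigma_v$. On that event, the predictor used in the slot is also a function of $\sigma_v$. By balance, its expected loss on $z_v$, conditional on the event, is at least $1/2$.

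Let $U$ and $Q$ count the unqueried and queried active slots. The expected regret is at least

$$\Delta\big(\tfrac12\mathbb EU-\mathbb EQ\big)-\delta T=\Delta\big(\tfrac12\mathbb E[U+Q]-\tfrac32\mathbb EQ\big)-\delta T.\tag{7}$$

Whether a slot is queried is independent of its own coin, so $\mathbb EQ\le\rho S$. If $K$ is the number of heads, then

$$\mathbb E[U+Q]=\mathbb E\min\{K,n\}=n-\tfrac12\mathbb E|K-n|\ge n-\tfrac12\sqrt n\ge n/2.$$

Now let $\delta\to0$. For $N=n$ we have $U+Q=n$, and (7) gives the first bound. For $N=\max\{n,12S\}$, it gives $(T/N)(n/4-n/8)$, which is the second. $\square$

**Corollary 1.** *A class is learnable in hindsight if and only if its comb dimension is finite. Otherwise its hindsight regret is at least $T/2$ for every $S$. The least budget giving regret below $T/8$ is $\Theta(\mathsf{Cdim}(\mathcal H))$. Moreover, a rule of rank at most $n$, where $n\ge1$, certifies that $\mathsf{Cdim}(\mathcal H)=O(n)$.*

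*Proof.* The first two claims follow from Theorem 1 and from Theorem 2 with $n\to\infty$. Theorem 1 gives regret below $T/8$ at $S=Cn$ for a universal constant $C$. By Theorem 2, regret below $T/8$ forces $\mathsf{Cdim}(\mathcal H)<12S$. $\square$

### 3.2 Separation from the Classical Dimensions

We first record what the classical dimensions do imply. The proof is in Appendix A.

**Proposition 1.** *Let $d=\mathsf{Ldim}(\mathcal H)$ and $g=\mathsf{Gdim}(\mathcal H)$.*

1. *If $d\le S$, then $\mathsf{regret}^a_T(\mathcal H,S)\le6T\sqrt{\frac dS\ln\frac{eS}d}$.*
2. *If $g\le S$, then $\mathsf{regret}^\star_T(\mathcal H,S)\le5T\sqrt{\frac dS\ln\frac{eS}d}+24T\frac gS\ln\frac{2eS}g$. Consequently, $\mathsf{Cdim}(\mathcal H)=O(g)$.*
3. *If $d=1$, then $\mathsf{Cdim}(\mathcal H)=O(1)$.*

For binary classes $g=d$, so the adaptive rate of [9] also holds in hindsight, as the uniform law of [1] would suggest.

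Uniform convergence is nevertheless unnecessary. For each finite $F\subset\mathbb N$, let $h_F(x)=F$ if $x\in F$ and $h_F(x)=\star$ otherwise. This standard example [7, 10] has $d=1$ and $g=\infty$, and part 3 shows that it is learnable in hindsight.

We now show that finite Littlestone dimension is insufficient. The idea is that each example carries a fresh key, and later examples contain a secret encrypted under the keys that were *not* queried. Any two unqueried examples disclose the secret. The queried features together disclose nothing about it.

**Pad Classes.** Let $G=\mathbb F_2^n$ and $D\in\mathbb N\cup\{\infty\}$. The features are the nonempty finite words over $G$ of length at most $D$. For $\theta\in G$, write $\theta[j]$ for its coordinate with index $j\bmod n$. Given $\theta\in G$ and a feature $w$, call

$$(w_1,\dots,w_{j-1},w_j+\theta),\qquad 1\le j\le|w|,$$

the *teeth* of $(\theta,w)$. The hypothesis $h_{\theta,w}$ gives the tooth of length $j$ the binary label $\theta[j]$. It gives every other feature the label $(\theta,w)$, which we call its *name*. Let $\mathcal P_{n,D}$ be the class of these hypotheses.

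**Lemma 4.** *For $D\ge n$, we have $\mathsf{Ldim}(\mathcal P_{n,D})\le2$, $\mathsf{Gdim}(\mathcal P_{n,D})\le D+1$, and $n\le\mathsf{Cdim}(\mathcal P_{n,D})\le O(n)$.*

*Proof.* *Littlestone dimension.* After seeing a name, a learner makes no further mistakes. Suppose instead that its first example is a tooth $x$. On a feature $x'$ of the same length, it repeats the first label. On any other $x'$, it sets $j=\min\{|x|,|x'|\}$ and $\theta'=x_j+x'_j$, and predicts $\theta'[\,|x'|\,]$. These predictions are correct whenever $x'$ is a tooth. It therefore errs only on the first example and on the first name.

*Graph dimension.* Until a name is confirmed, guess that the target is wrong on every example not already known to be correct. Each mistake confirms either a new tooth or the name.

*Lower bound on the comb dimension.* Draw $\theta,r_1,\dots,r_n$ independently and uniformly from $G$. At a node $v$ of length $j-1$, set

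$$w_i=r_i+(1-v_i)\theta\quad(i<j),\qquad x_v=(w_1,\dots,w_{j-1},r_j),\qquad y_v=\theta[j].\tag{8}$$

For a full branch, define $w_1,\dots,w_n$ in the same way. Every hidden feature on the branch is a tooth of $(\theta,w)$, so this is a comb tree.

A revealed example at level $i$ equals $((w_1,\dots,w_i),\theta[i])$. The view at $v$ is therefore a function of $x_v$ and $\theta[1],\dots,\theta[j-1]$. Since $x_v$ is uniform and independent of $\theta$, the label $\theta[j]$ is a fair bit given the view.

*Upper bound on the comb dimension.* Consider the following rule. If the record contains a name, use the first hypothesis named. Otherwise repeat the label of the latest example in the record whose length agrees with that of the current feature modulo $n$, predicting $0$ if there is none.

Divide examples into $n+1$ types: those labeled by a name, and those with a binary label and a given length modulo $n$. In a comb tree that defeats the rule, follow the path that hides the first example of each type and reveals the second. At each node, some hypothesis is correct on the current example and on all examples hidden so far. So all examples of one type on this path have the same label.

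Once a name is revealed, the rule uses the only hypothesis consistent with the hidden examples and would be correct at the next node. Before that, it would be correct on a third example of any binary type. The depth is thus at most $2n+2$, and Corollary 1 applies. $\square$

**Theorem 3.** *There is a class $\mathcal H$ with $\mathsf{Ldim}(\mathcal H)=2$ such that, for every $S\ge2$,*

$$\mathsf{regret}^a_T(\mathcal H,S)=O\Big(T\sqrt{\tfrac{\log S}S}\Big)\qquad\text{and}\qquad\mathsf{regret}^\star_T(\mathcal H,S)\ge\frac T2.$$

*Proof.* Take the union of the classes $\mathcal P_{n,n}$ on disjoint domains, with each hypothesis returning its name outside its own domain. The two-mistake learner still works, and the comb dimension is infinite. Apply Proposition 1 and Corollary 1. The Littlestone dimension is exactly two by part 3 of Proposition 1. $\square$

The hard streams here are almost realizable. In the proof of Theorem 2 with $N=n$, the comparator loses at most $ST/n$ in every run, and $n$ can be arbitrarily large.

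The pad classes also show that both of our general bounds are attained. The proof is in Appendix B.

**Theorem 4.** *The classes $\mathcal P_{n,n}$ and $\mathcal P_{n,\infty}$ both have comb dimension $\Theta(n)$. Up to factors logarithmic in $S$,*

$$\mathsf{regret}^\star_T(\mathcal P_{n,n},S)=\tilde\Theta\Big(\frac{Tn}S\Big)\quad\text{for } n\le S\le n^2,\qquad \mathsf{regret}^\star_T(\mathcal P_{n,\infty},S)=\tilde\Theta\Big(T\sqrt{\frac nS}\Big)\quad\text{for } S\ge n.$$

**Remark 1.** At $S=n^2$, the class $\mathcal P_{n^2,n^2}$ has larger regret than $\mathcal P_{n,\infty}$ by a factor $\tilde\Theta(\sqrt n)$. At $S=n^4$, it has smaller regret by the same factor. No formula that is monotone in a single class parameter can therefore give the regret up to logarithms at every budget.

### 3.3 General Losses

Now let predictions lie in a compact convex set $\mathcal K$. Let $\ell:\mathcal K\times\mathcal Y\to[0,1]$ be convex and lower semicontinuous in its first argument, and let $\mathcal H\subseteq\mathcal K^{\mathcal X}$ be countable.

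Fix $\gamma$ with $1/\gamma\in\mathbb N$, and attach to each example in a tree a threshold $c\in\{0,\gamma,\dots,1\}$. Call $h$ correct on $(x,y,c)$ if $\ell(h(x),y)\le c$. Comb trees, records and views are defined as before. Let $\mathsf{Cdim}_\gamma(\mathcal H)$ be the supremum of the depths of finitely supported distributions on comb trees such that

$$\mathbb E[\ell(p,y_v)-c_v\mid\omega_v]\ge\gamma\qquad\text{for every node }v\text{ and every }p\in\mathcal K.$$

**Theorem 5.** *Let $n\ge1$. If $\mathsf{Cdim}_\gamma(\mathcal H)\ge n$, then $\mathsf{regret}^\star_T(\mathcal H,S)\ge T(\gamma-2S/n)$. If $\mathsf{Cdim}_\gamma(\mathcal H)\le n\le S$, then*

$$\mathsf{regret}^\star_T(\mathcal H,S)\le2\gamma T+O\left(T\sqrt{\frac{n\ln(2S/\gamma)}S}\right).$$

*Hence $\mathcal H$ is learnable in hindsight if and only if $\mathsf{Cdim}_\gamma(\mathcal H)<\infty$ for every such $\gamma$.*

The proof is in Appendix C.

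## 4 Discussion

Exchanging the infimum and the expectation in the definition of adaptive regret changes which classes can be learned. Nature can let the learner see its examples and then continue the stream so that the best hypothesis disagrees with exactly those examples. The comb dimension measures how long this can go on while the labels remain unpredictable.

The effect does not depend on irregular sample paths. The streams behind Theorem 3 are constant on $n$ slots. Viewed as a game with $n$ discrete rounds, they force regret $n/4$ even when the learner may query a sixth of the rounds.

Two questions remain open. We do not know whether the logarithm in Theorem 1 can be removed. Also, our lower bounds use the fact that Nature observes the query times, as it does in [9]. If queries were secret and Nature saw only predictors released on a fixed schedule, the learnable classes might be different.

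## A Proof of Proposition 1

For parts 1 and 2 we use the experts of [10]. Each runs the SOA and updates it only on a prescribed set of at most $d$ queries. Thus $M\le d\ln(eS/d)$.

**Part 1.** Fix $h$, and update the SOA exactly on the queries where it is wrong and $h$ is correct. These examples form a realizable sequence of mistakes, so there are at most $d$ of them. Hence $\min_e\hat L(e)\le\hat L(h)+d$. Because $h$ is fixed, the identity in (2) applies to its loss. With (1) and the EWA guarantee, this gives

$$\mathbb E[L(\mathcal A)-L(h)]\le\frac{2T}S\Big(\sqrt{SM/2}+d+1\Big)\le6T\sqrt{\frac dS\ln\frac{eS}d}.$$

**Part 2.** Let $B$ be a deterministic learner for the loss class that makes at most $g$ mistakes. Index alarms by pairs $J,J'\subseteq[2S]$ with $|J|\le d$ and $|J'|\le g$.

The alarm runs $B$ on all positions. It flips $B$'s guess exactly at the positions in $J'$ and feeds the resulting bits back to $B$. It also runs the SOA, updating exactly on $J$. It flags $j\notin J$ when the bit says "correct" and the SOA is wrong.

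Given a marked sequence and $h$, let $J'$ be the set of $B$'s mistakes when it learns the loss function of $h$. The bits then equal the losses of $h$. Construct $J$ from left to right as the set of revealed positions where $h$ is correct and the SOA is wrong. As in part 1, $|J|\le d$. The alarm flags exactly the misses of $h$ and the corresponding expert.

This is a cover with slack $0$ and $|\mathcal W|\le(2eS/g)^{2g}$, so Lemma 1 gives the stated bound. The bound is below $T/8$ at $S=Cg$ for a universal $C$. Theorem 2 then gives $\mathsf{Cdim}(\mathcal H)<12Cg$.

**Part 3.** If $d=1$, then for each $x$ at most one label is shared by two hypotheses. Call this label $f(x)$, choosing it arbitrarily if there is none. Consider the rule that predicts with $f$ unless the record contains an example consistent with exactly one hypothesis. In that case it uses the hypothesis identified by the first such example.

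Suppose a comb tree of depth three defeats this rule. The root example and $z_0$ both disagree with $f$, so each is consistent with at most one hypothesis. The branch $000$ shows that both are consistent with the same $h$. The branch $010$ then shows that $h$ is correct on $z_{01}$. But the rule predicts with $h$ at node $01$, a contradiction. The rank is at most two, and Corollary 1 applies. $\square$

## B Proof of Theorem 4

For $\mathcal P_{n,n}$, Theorem 2 gives the lower bound. Lemma 4 and Proposition 1 give the upper bound $\tilde O(T/\sqrt S+Tn/S)$, whose second term dominates when $S\le n^2$.

For $\mathcal P_{n,\infty}$, the upper bound follows from Lemma 4 and Theorem 1, together with the trivial bound $T$ when $S=O(n)$. It remains to prove the lower bound. We combine (8) with Assouad's method.

Let $\varepsilon=\sqrt{n/(32S)}<1/4$, and use $N$ slots, where $N$ is a multiple of $n$. Independently draw uniform $\theta,r_1,\dots,r_N\in G$ and bits $\xi_j\sim\mathrm{Bernoulli}(1/2-\varepsilon)$. Slot $j$ shows

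$$x_j=(w_1,\dots,w_{j-1},r_j),\qquad y_j=\theta[j]+\xi_j\pmod 2,$$

where $w_i=r_i$ if slot $i$ was queried and $w_i=r_i+\theta$ otherwise. The hypothesis $h_{\theta,w}$ is correct in every unqueried slot with $\xi_j=0$. Hence

$$\mathbb E\inf_hL(h)\le T\big(\tfrac12-\varepsilon+S/N\big).\tag{9}$$

Fix the learner's seed. Let the transcript $\Pi_j$ consist of $w_1,\dots,w_j$ and the labels of the queried slots among the first $j$. A queried slot $i$ shows the feature $(w_1,\dots,w_i)$. Therefore $\Pi_{j-1}$ determines whether slot $j$ is queried, and also the predictor $f_j$ in force at its start.

Given $\theta$ and $\Pi_{j-1}$, the letter $w_j$ is uniform and independent of $\xi_j$. Only the queried labels carry information about $\theta$. Let $P_\theta$ be the law of $\Pi_N$, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Each queried slot involves one coordinate, so the chain rule gives

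$$\sum_{i}\mathrm{KL}(P_\theta\,\|\,P_{\theta^i})\le S\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2S=\frac n2.$$

Put $\delta_i=\mathbb E_\theta\,\mathrm{TV}(P_\theta,P_{\theta^i})$. Pinsker's and Jensen's inequalities give $\frac1n\sum_i\delta_i\le\frac12$.

The pair $(f_j,x_j)$ is a function of $\Pi_{j-1}$ and $r_j$, and $r_j$ is independent of $(\theta,\Pi_{j-1})$. For $i=j\bmod n$, pairing $\theta$ with $\theta^i$ therefore gives $\mathbb Ef_j(\theta[j]\mid x_j)\le(1+\delta_i)/2$. Since $\xi_j$ is independent of $(\theta,f_j,x_j)$,

$$\mathbb Ef_j(y_j\mid x_j)\le\tfrac12-\varepsilon+2\varepsilon\,\mathbb Ef_j(\theta[j]\mid x_j)\le\tfrac12+\varepsilon\delta_i.$$

The learner uses $f_j$ throughout slot $j$ in all but at most $S$ slots. Thus $\mathbb EL(\mathcal A)\ge T(\frac12-\frac\varepsilon2-S/N)$. Subtracting (9) and letting $N\to\infty$ yields

$$\mathsf{regret}^\star_T(\mathcal P_{n,\infty},S)\ge\frac{T\varepsilon}2\ge\frac T{12}\sqrt{\frac nS}.\qquad\square$$

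## C Proof of Theorem 5

**Lower bound.** Use the stream of Theorem 2 with $N=n$, so that every slot is active. The event that node $v$ is reached and left unqueried is again a function of $\sigma_v$, as is the predictor used there. Conditional on this event, the learner's expected loss exceeds that of the witness by at least $\gamma$. The regret is therefore at least $\Delta\,\mathbb E[\gamma(n-Q)-Q]\ge T(\gamma-2S/n)$.

**Upper bound.** Call a prediction $p$ *wrong* on $(x,y,c)$ if $\ell(p,y)>c+\gamma$, and define defeat and rank accordingly. We adapt the three lemmas.

In Lemma 2, use columns $(\omega,p)$ with $p\in\mathcal K$ and entries

$$\sum_v\mathbf 1\{\omega_v=\omega\}\big(c_v+\gamma-\ell(p,y_v)\big).$$

Every distribution on $\mathcal F$ gives some column a positive mean. These open conditions cover the compact simplex, so finitely many columns suffice. The minimax theorem again provides weights $q$ for which every row has positive mean. Let $A(\omega)$ be the $q(\omega,\cdot)$-weighted average of the predictions, chosen arbitrarily if that weight is zero. By convexity, each tree in $\mathcal F$ has a node at which $A$ is not wrong. Lower semicontinuity makes this a closed condition, so compactness of $\mathcal K$ yields a rule of rank at most $n$.

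In Lemma 3, the alternative (6) holds unchanged for examples with thresholds. Attach a threshold to each keep instruction and to each element of $J$. This multiplies $|\mathcal E|$ and $|\mathcal W|$ by at most $(1+1/\gamma)^{2n}$. In normal mode, call $j$ urgent if the urgency condition holds for $(z_j,c)$ with *some* threshold $c$. A Keep step uses such a threshold.

Define a miss as a hidden position where the expert's loss exceeds that of $h$ by more than $2\gamma$. At a miss, round the loss of $h$ up to a threshold $c$. Then $h$ is correct on $(z_j,c)$ and the rule is wrong on it. If the miss is not urgent, a Restrict step with $(z_j,c)$ lowers the potential by (6). The rest of the covering argument is unchanged and gives slack $n$.

In Lemma 1, deploy the weighted average of the experts' predictions. By convexity, its loss is at most their weighted average loss. Let $\mu(h,e)$ measure the times at which the loss of $e$ exceeds that of $h$ by more than $2\gamma$. Then $L_\tau(e)\le L(h)+2\gamma T+\mu(h,e)$, so (4) gains the term $2\gamma T$ and the other steps are unaffected.

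Finally, $M+\ln|\mathcal W|=O(n\ln(2S/\gamma))$. Since the regret never exceeds $T$, the stated bound follows as in Theorem 1. $\square$
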